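# Finding the Knapsack Stop Point Is W[1]-Hard in the Number of Item Types

Claude

*Autonomous unpublished manuscript*

## 1 Foreword

The table of an unlimited-supply knapsack problem becomes periodic beyond a certain capacity, its *stop point*. This report studies the cost of computing that point exactly, for N types of items whose weights and values take L bits in binary.

For each fixed N the cost is polynomial in L. We prove three facts about the degree of the polynomial:

- The problem is W[1]-hard with parameter N. Unless FPT = W[1], no algorithm runs in time $f(N)L^{O(1)}$.
- Under the Exponential Time Hypothesis (ETH), the degree is at least $c\,2^{N/9}$ for a constant $c>0$ and all large N.
- Unconditionally, degree $2^{O(N\log\log N)}$ is enough.

All three also hold for the Frobenius number of N coins. For that problem the degree in Kannan's 1992 algorithm is $2^{O(N\log N)}$. We lower it, and show that under ETH it must remain exponential.

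## 2 Acknowledgements

The question and much of the vocabulary come from Landa's report [16]. The proofs borrow several ideas.

Nguyen and Pak [19] stored data in continued fractions to prove hardness for sentences with three blocks of quantifiers. We use continued fractions with two blocks. Extracting one part of a long integer with logarithmically many variables is the device behind the bin packing lower bound of Jansen, Ohnesorge and Pirotton [11]. The reductions of Section 5 are standard (compare [6, 20]), and so is the merging of equations in Lemma 7 [3]. Adding a few coins to control a Frobenius number goes back to Ramírez Alfonsín [21].

The algorithm follows Kannan's plan [13] of slicing a polytope along directions in which it is thin. Its improved degree rests on a theorem of Reis and Rothvoss [22].

## 3 Introduction

The problem of this report is the following:

> Each of N types of items has a positive integer weight and value, and is available in any quantity. Find the largest knapsack capacity for which no optimal solution contains the densest item.

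Gilmore and Gomory [8] showed that such a largest capacity exists. Landa [16] asked where it lies, and computed it in $O(Nw_1)$ steps, where $w_1$ is the weight of the densest item; see also [9]. When values equal weights, the question becomes the Frobenius problem. The algorithms of [2, 5, 14] for that case also take time that grows with the weights themselves, which can be exponential in L.

With N unrestricted, the Frobenius problem is NP-hard [21] and in fact $\Sigma_2^p$-complete [23]. With N fixed, it is polynomial by Kannan's theorem [13]. The methods of [1, 7] apply to the stop point too. In all of these fixed-N methods the degree grows rapidly with N.

Does it have to? To our knowledge, no earlier result excluded a running time of $f(N)L^{O(1)}$. High-multiplicity bin packing shows why this needs its own proof. It has a doubly exponential lower bound under ETH [11], yet it was recently solved in time of exactly that form [15].

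### 3.1 Note

Landa separates the *particular* problem, which concerns one capacity, from the *general* problem, which concerns all of them. His algorithm solves the periodic part of both at the same cost.

For few types and large weights, the two behave differently. A particular problem is an integer program in N variables, and takes time $f(N)L^{O(1)}$. The lower bounds here concern the general problem.

## 4 Intuition

### 4.1 Definitions and assumptions

We use these terms:

- $w_i, v_i$ – the weight and value of type i, with maxima $w_{\max}, v_{\max}$;
- *MVI* – an item of type 1, the type with the highest ratio $v_i/w_i$, ties going to the lightest;
- *Boundary* – a capacity $b\ge 0$;
- *Thread* – the boundaries in one residue class modulo $w_1$;
- S, the *general stop point* – the largest boundary for which no optimal solution contains an MVI;
- g, the *Frobenius number* of weights with gcd 1 – the largest integer that is not a nonnegative integer combination of them;
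- f – a computable function, possibly different at each appearance.

For a convex body J and a vector c, the *width* of J along c is $\max_J c\cdot y-\min_J c\cdot y$. The *lattice width* is the least width along a nonzero integer vector. The *covering radius* of $J\subset\mathbb R^n$ is the least $\mu$ with $\mu J+\mathbb Z^n=\mathbb R^n$.

We take the following published results as given.

1. An integer program with n variables can be solved in time $f(n)$ times a fixed polynomial in its length [12, 18].
2. Finding a clique of size $\kappa$ is W[1]-hard with parameter $\kappa$ [6].
3. Under ETH there is a $\delta>0$ such that Subset Sum on $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta\nu})$. This is the sparsification lemma [10] followed by the textbook reduction from 3-SAT.
4. There is an absolute constant $c_0$ with the following property [22]. If a convex body $J\subset\mathbb R^n$ has covering radius 1, then for some $d\ge1$ there is an integer $d\times n$ matrix C with $C\mathbb Z^n=\mathbb Z^d$ and $\mathrm{vol}(CJ)\le(c_0\log^3 2n)^d$.
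5. Suppose a convex body $J\subset\mathbb R^d$ contains no segment $[y,y+\rho u]$ with u a nonzero integer vector. Then $\mathbb Z^d$ has a basis such that the width of J along each basis vector is at most $d(d!)^2\rho$. This is Mahler's transference theorem for $J-J$, with the usual passage from successive minima to a basis [4].

### 4.2 What is easy

**Lemma 1.** *Always $S<w_1w_{\max}$. If values equal weights and the weights have gcd 1, then $S=g+w_1$. The same holds for the values $v_1=\Lambda w_1+1$ and $v_i=\Lambda w_i$ ($i\ge2$), where $w_1$ is the least weight and $\Lambda=w_1w_{\max}$.*

Among any $w_1$ items, some nonempty subset has weight divisible by $w_1$. It can be replaced by MVIs without loss. So some optimal solution has fewer than $w_1$ other items. If $b\ge w_1w_{\max}$, these leave room for an MVI, and the solution contains one.

Now let values equal weights. Every boundary $b>g$ can be filled exactly. It can be filled exactly using an MVI if and only if $b-w_1$ is representable. The last failure is at $b=g+w_1$.

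With the modified values, a solution is worth $\Lambda$ times its weight, plus its number of MVIs. For $b<\Lambda$, the optimal solutions are therefore the heaviest ones that have the most MVIs. They contain an MVI exactly when some heaviest solution does, so S is unchanged. ∎

Any one thread t is also easy. Maximize $v\cdot x-kv_1$ over nonnegative integers $x,k$ with $w\cdot x\le t+kw_1$, and then minimize k among the optima. By Assumption 1, this finds Landa's thread stop point $t+kw_1$ in time $f(N)L^{O(1)}$.

Even S is easy to approximate.

**Lemma 2.** *For $0<\varepsilon<1$, a number between $(1-\varepsilon)S$ and S can be found in time $f(N)\,\varepsilon^{-N}L^{O(1)}$.*

Represent unused capacity by a dummy item of weight 1 and value 0. Consider vectors x of quantities of the N types other than type 1, the dummy included. Call x *essential* if it is worth more than every solution that contains an MVI and weighs no more than x. One integer program tests this, and S is the largest weight of an essential vector.

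If $0\le x'\le x$ and x is essential, then so is $x'$. Otherwise we could replace the part $x'$ inside x.

Binary search thus finds the largest $k_i$ for which $k_i$ items of type i alone are essential. Note that $k_iw_i\le S$. Round each coordinate of the heaviest essential vector down to a multiple of $\max(1,\lfloor\varepsilon k_i/N\rfloor)$. The vector stays essential and loses weight at most $\varepsilon S$. There are at most $(2N/\varepsilon+1)^N$ rounded vectors, and we test them all. ∎

### 4.3 The goal

What remains is to find exactly which of the $w_1$ threads stops last.

**Theorem 1.** *Consider deciding whether S is at least a given integer.*

*(a) The problem is W[1]-hard with parameter N.*

*(b) It is NP-hard on inputs with $N=O(\log L)$.*

*(c) Under ETH there is a $c>0$ such that, for every sufficiently large fixed N, it cannot be solved in time $O(L^{c\,2^{N/9}})$.*

*These statements hold when values equal weights, and they hold for the Frobenius number. They also hold when the MVI is strictly denser than all other items.*

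**Theorem 2.** *The general stop point, and hence the Frobenius number, can be computed deterministically in time $f(N)\,L^{2^{O(N\log\log N)}}$.*

For Theorem 1 we make a thread encode a number with $2^h$ digits. The thread stops late when all those digits belong to a prescribed list. A constant number of types will be enough to recognize a wrong digit, however long the list is. Another $9h$ types will select the digit to inspect.

## 5 Lists

In the *List Sum* problem we are given k nonempty lists of nonnegative integers and a target. We must pick one entry from each list so that the entries add up to the target.

**Lemma 3.** *List Sum is W[1]-hard with parameter k. Also, for every $k\le\nu$, Subset Sum on $\nu$ numbers reduces to List Sum with k lists of at most $2^{\lceil\nu/k\rceil}$ entries.*

For the second claim, split the numbers into k nearly equal groups and list the subset sums of each group.

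For the first, take a graph on vertices $1,\dots,\nu$ and a clique size $\kappa$. Write numbers in base $2\nu+1$, with one digit for each ordered pair $(i,j)$ of distinct indices up to $\kappa$.

- For each i, make a list with one entry per vertex u. The entry has u in all the digits $(i,j)$.
- For each $i<j$, make a list with one entry per ordered pair $(u,u')$ of adjacent vertices. The entry has $\nu-u$ in digit $(i,j)$ and $\nu-u'$ in digit $(j,i)$.

All other digits are zero, and the target has $\nu$ in every digit. No carries occur. So the target is reached exactly when the chosen edges join the chosen vertices, which then form a clique. ∎

From here on, let $K=2^h$ be the least power of two that is at least $\max(k,2)$.

**Lemma 4.** *From a List Sum instance we can compute, in polynomial time, odd numbers $s_1,\dots,s_n$, a number t, and a power of two $M\ge2$ with this property. The instance is solvable if and only if some sum of at most K of the $s_j$, repetitions allowed, is congruent to t modulo M.*

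Put $\theta=2K$. Replace each entry s of list i by $1+\theta^i+\theta^{k+1}s$, and merge the lists. If $t_0$ was the target, put
$$t=k+\theta+\dots+\theta^k+\theta^{k+1}t_0 .$$
In a sum of at most K entries, the lowest $k+1$ digits in base $\theta$ produce no carries. Such a sum equals t exactly when it uses each list once and the original entries add up to $t_0$. Take M larger than both t and $K\max_j s_j$, so that congruence means equality. ∎

## 6 Records

### 6.1 Definition

Given integers $0<p<q$, write $r(z)=pz \bmod q$. Call a number $z\in\{0,\dots,q-1\}$ *beaten* if some $z'$ with $1\le z'<z$ has $r(z')\le r(z)$. Otherwise call z a *record*. In particular, 0 and 1 are records.

Being beaten is described by a few linear conditions. Nevertheless, the records can store a whole list.

### 6.2 Prescribing the records

**Lemma 5.** *In polynomial time we can find p and q, with $q\equiv1\pmod M$, whose records are $0<z_1<\dots<z_n$ and satisfy $s_1z_j\equiv s_j\pmod M$ for all j.*

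Put $z_0=0$ and $z_1=1$. For $j=1,\dots,n$ put
$$z_{j+1}=c_jz_j-z_{j-1}.$$
Choose $c_j\in\{2,\dots,M+1\}$ so that, modulo M, we have $s_1z_{j+1}\equiv s_{j+1}$ for $j<n$, and $z_{n+1}\equiv1$. The choice is possible because $s_1$ and, inductively, $z_j$ are odd.

Run the same recurrence backwards:
$$r_{n+1}=0,\qquad r_n=1,\qquad r_{j-1}=c_jr_j-r_{j+1}.$$
Put $q=z_{n+1}$ and $p=r_1$. All these numbers have $O(n\log M)$ bits.

Since $c_j\ge2$, the $z_j$ strictly increase and the $r_j$ strictly decrease. The recurrences show that $r_jz_{j+1}-r_{j+1}z_j$ does not depend on j. Comparing $j=0$ with $j=n$ gives $r_0=q$.

Let $u_j=(z_j,r_j)$. The vectors $u_0=(0,q)$ and $u_1=(1,p)$ form a basis of the lattice of pairs $(z,r)$ with $r\equiv pz\pmod q$. By the recurrence, each pair $u_j,u_{j+1}$ is a basis too. In particular, $r(z_j)=r_j$ for $1\le j\le n$.

The vectors $u_j$ turn monotonically from $(0,q)$ to $(q,0)$. Hence every lattice point in the nonnegative quadrant is a nonnegative integer combination of two consecutive ones.

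Apply this to $(z,r(z))$, where $1\le z<q$. Both coordinates are below q, so the point is a sum of one or more of $u_1,\dots,u_n$.

- If z is none of the $z_j$, the sum has at least two terms. Any term $u_i$ has $z_i<z$ and $r_i\le r(z)$. So z is beaten.
- If $z<z_j$, every term $u_i$ has $i<j$, and so $r(z)\ge r_i>r_j$. Thus nothing beats $z_j$. ∎

## 7 Digits

### 7.1 Clean numbers

Write a number $0\le x<q^K$ with K digits in base q. Call x *clean* if all its digits are records.

Since $q\equiv1\pmod M$, the number x is congruent to its digit sum. If x is clean, $s_1x$ is therefore congruent to a sum of at most K of the $s_j$. Every such sum arises in this way, with zero digits filling the unused places.

Let $\tau\in\{0,\dots,M-1\}$ solve $s_1\tau\equiv t\pmod M$. Let X be the number of integers $\xi\ge0$ with $\tau+M\xi<q^K$. By Lemma 4:

> The List Sum instance is solvable if and only if $\tau+M\xi$ is clean for some $\xi\in\{0,\dots,X-1\}$.

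### 7.2 Finding a beaten digit

**Lemma 6.** *In polynomial time we can write a system of linear equations in $9h+8$ nonnegative integer unknowns, one of which is $\xi$. It has a solution with a given $\xi$ if and only if $\xi<X$ and $\tau+M\xi$ is not clean. In every solution, all unknowns are at most $q^K$.*

We cut the number in half h times, keeping one half each time. The symbols $x_h,\dots,x_0$ below abbreviate linear expressions. Start with $x_h=\tau+M\xi$.

For $\ell=h,\dots,1$, put $Q=q^{2^{\ell-1}}$. Introduce nine new unknowns $e,u_1,\dots,u_4,\bar u_1,\dots,\bar u_4$, with the equations
$$\begin{aligned}
u_1+\bar u_1=u_2+\bar u_2&=(Q-1)e,\\
u_3+\bar u_3=u_4+\bar u_4&=(Q-1)(1-e),\\
x_\ell&=(Qu_1+u_2)+(Qu_3+u_4).
\end{aligned}$$
Let $x_{\ell-1}$ stand for $u_1+u_4$.

Nonnegativity forces $e\in\{0,1\}$. For either value of e, the equations are solvable exactly when $x_\ell<Q^2$. If $e=1$ they give $x_{\ell-1}=\lfloor x_\ell/Q\rfloor$. If $e=0$ they give $x_{\ell-1}=x_\ell\bmod Q$.

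Together the h levels force $x_h<q^K$. The possible values of $x_0$ are exactly the K digits of $x_h$.

Finally introduce $d_1,\dots,d_7$, with
$$\begin{aligned}
x_0&=d_1+d_2+2, & p(d_1+1)&=qd_3+d_4,\\
px_0&=qd_5+d_4+d_6, & d_4+d_6+d_7&=q-1.
\end{aligned}$$
These say that $z'=d_1+1$ satisfies $1\le z'<x_0$, and that $r(z')=d_4\le d_4+d_6=r(x_0)$. They are solvable exactly when $x_0$ is beaten.

The unknowns at a level are below Q, the $d_i$ are below q, and $\xi<q^K$. ∎

## 8 Coins

It remains to turn the system into a knapsack problem, adding only a constant number of unknowns.

### 8.1 One equation

**Lemma 7.** *In polynomial time we can find positive integers $a_1,\dots,a_m,B$, with $m=9h+9$, such that the following holds. In nonnegative integer solutions of $a\cdot y=B$, the unknown $y_1$ takes exactly the values that $\xi$ takes in Lemma 6.*

Name the unknowns $y_1=\xi,y_2,\dots,y_{m-1}$. Put $U=mq^K$, and add a slack unknown $y_m$ with $\sum_i y_i=U$. This loses no solutions.

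Write the other equations as $E_j(y)=0$, for $j=1,2,\dots$. Choose an integer $\Theta$ that exceeds every $|E_j(y)|$ when $y\ge0$ and $\sum_i y_i=U$. Expand
$$\sum_j\Theta^jE_j(y)=\sum_i\epsilon_iy_i-\epsilon_0 .$$
Let $\epsilon$ be the largest of $|\epsilon_0|,\dots,|\epsilon_m|$. Put
$$\Gamma=(U+2)\epsilon+1,\qquad a_i=\Gamma+\epsilon_i,\qquad B=\Gamma U+\epsilon_0 .$$
Every solution of the system satisfies $a\cdot y=B$.

Conversely, suppose $a\cdot y=B$. If $\sum_i y_i\ge U+1$, then $a\cdot y\ge(U+1)(\Gamma-\epsilon)>B$. If $\sum_i y_i\le U-1$, then $a\cdot y\le(U-1)(\Gamma+\epsilon)<B$. So $\sum_i y_i=U$, and therefore $\sum_j\Theta^jE_j(y)=0$. The first nonzero $E_j(y)$ would have to be divisible by $\Theta$, so they all vanish. ∎

### 8.2 Three more coins

**Lemma 8.** *Let $a_1,\dots,a_m,B,X$ be positive integers. Put*
$$W=X(B+1),\qquad G=B+X,\qquad T=WGB.$$
*Take the following $m+3$ coins:*

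- *the main coins $(WG+1)a_1+(B+1)$ and $(WG+1)a_i$ for $2\le i\le m$;*
- *the repair coins $W(G+1)+1$ and $W+(B+1)$;*
- *the coin W.*

*Their gcd is 1, and W is the least of them. Their Frobenius number is at least T if and only if some $\xi\in\{0,\dots,X-1\}$ is not the value of $y_1$ in any nonnegative integer solution of $a\cdot y=B$.*

The first repair coin is coprime to W, and every other coin exceeds W. Since W is a coin, $g<T$ holds exactly when all of $T,\dots,T+W-1$ are representable. These are the numbers
$$T+(B+1)\xi+u,\qquad 0\le\xi<X,\quad 0\le u\le B .$$

Suppose $u<B$. Take u copies of the first repair coin and $\xi$ copies of the second. They add up to
$$W\big((G+1)u+\xi\big)+(B+1)\xi+u .$$
Here $(G+1)u+\xi\le(G+1)(B-1)+X-1<GB$. So copies of W make up the difference, and the number is representable.

Suppose $u=B$. If $a\cdot y=B$ and $y_1=\xi$, the main coins in quantities y represent the number.

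Conversely, take any representation of it. Let it use the main coins in quantities y, the repair coins $\lambda$ and $\mu$ times, and the coin W a further $\nu$ times. With $\alpha=a\cdot y+\lambda$, its total is
$$W(G\alpha+\lambda+\mu+\nu)+(B+1)(y_1+\mu)+\alpha .$$
Reducing modulo $B+1$ gives $\alpha\equiv B$, so $\alpha\ge B$. The total is less than $T+W$, so $G\alpha+\lambda+\mu+\nu\le GB$. Hence $\alpha=B$ and $\lambda=\mu=\nu=0$. It follows that $a\cdot y=B$ and $y_1=\xi$. ∎

### 8.3 Proof of Theorem 1

Lemmas 4–8 turn a List Sum instance into at most $9h+12$ coins, with $g\ge T$ exactly when the instance is solvable. Since $K\le2k$, the whole reduction takes polynomial time, of some absolute degree D.

By Lemma 1, the condition $g\ge T$ is the same as $S\ge T+W$, for either choice of values in that lemma. The second choice makes the MVI strictly densest. We may raise the number of types at will by adding multiples of W as coins.

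Part (a) follows from Lemma 3.

For (b), apply Lemma 3 to Subset Sum with $k=\nu$. Since $W>B\ge U\ge 2^K$, we have $L\ge K$. So $N=O(\log K)=O(\log L)$.

For (c), fix N. Put $h=\lfloor(N-12)/9\rfloor$ and $k=K=2^h$, so that $K\ge2^{N/9}/5$. Subset Sum on $\nu$ numbers of $O(\nu)$ bits becomes a List Sum instance of size $2^{\nu/K}\nu^{O(1)}$. An algorithm of degree $e\ge1$ for N types would then solve it in time $2^{De\nu/K}\nu^{O(1)}$.

Take $c=\delta/(6D)$ and $e=c\,2^{N/9}$. For large N we have $e\ge1$ and $De/K\le5\delta/6$. This contradicts Assumption 3. ∎

**Implication 1.** Lemma 7 alone shows that sentences "for every integer $\xi$ in an interval there is a nonnegative integer y with $y_1=\xi$ and $a\cdot y=B$" are co-W[1]-hard in the number of variables. So parametric integer programming [7] is not fixed-parameter tractable in the numbers of variables and constraints, unless FPT = W[1].

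**Implication 2.** Kannan [13] expresses $g+w_1+\dots+w_N$ as the covering radius of an explicit $(N-1)$-dimensional simplex with respect to an explicit lattice. So the lower bounds of Theorem 1 also apply to computing the exact covering radius of a simplex, with the dimension as parameter.

## 9 Certificates

We now turn to the upper bound. To show that a boundary needs no MVI, we must show that a polytope of competing solutions has no integer point. We shall prepare a list of possible reasons for this, without knowing the boundary.

### 9.1 Definition

Call an integer $m\times n$ matrix A *bounded* if $Au\le0$ forces $u=0$. In that case $n<m$. For $\beta\in\mathbb Z^m$, put
$$P(A,\beta)=\{y\in\mathbb R^n: Ay\le\beta\}.$$
Say that $\beta$ has *slack at most* $\Delta$ if all entries of $\beta-Ay$ are at most $\Delta$ for every $y\in P(A,\beta)$.

A *certificate* for A is a condition $\varphi(\beta)$ that implies that $P(A,\beta)$ has no integer point. It must have the form "there exist integers satisfying a given Boolean combination of linear inequalities in those integers and $\beta$". It may use at most $f(m)$ variables and inequalities.

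The *trivial* certificate says that $P(A,\beta)$ is empty. Fourier–Motzkin elimination puts it in the required form.

Fix
$$R=\lceil2c_0\log^32m\rceil,\qquad H=m(m!)^2R^m .$$

### 9.2 Thin directions

**Lemma 9.** *Let $J\subset\mathbb R^n$, with $1\le n\le m$, be a convex body with no integer point. Let $\omega$ be its lattice width. For some $d\ge1$ there is a matrix C, consisting of the first d rows of a unimodular matrix, such that:*

*(i) CJ contains at most $R^d$ integer points;*

*(ii) the width of J along each row of C is at most $H\min(1,\omega)$.*

The set $J+\mathbb Z^n$ misses the origin, so J has covering radius $\mu\ge1$. The body $J'=\mu J$ has covering radius 1 and contains a translate of J.

Apply Assumption 4 to $J'$. It gives C with $C\mathbb Z^n=\mathbb Z^d$ and $\mathrm{vol}(CJ')\le(R/2)^d$. Being surjective on the lattices, C extends to a unimodular matrix.

The integer translates of $CJ'$ cover $\mathbb R^d$. So $CJ'$ contains a measurable fundamental domain F of $\mathbb Z^d$, of volume 1. As z runs over the integer points of any translate $CJ'+t$, the sets $z+F$ are disjoint and lie in $2CJ'+t$. Hence every translate of $CJ'$ contains at most $R^d$ integer points. This proves (i).

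It follows that $CJ'$ contains no segment $[y,y+R^du]$ with u a nonzero integer vector. Otherwise a translate would contain $R^d+1$ integer points. By Assumption 5, we may multiply C on the left by a unimodular matrix so that $J'$ has width at most H along each row. This preserves (i).

Now J has width at most $H/\mu$ along each row. Since $J'+\mathbb Z^n=\mathbb R^n$, the lattice width of $J'$ is at least 1. Thus $1/\mu\le\min(1,\omega)$, which proves (ii). ∎

### 9.3 Listing certificates

**Lemma 10.** *Let A be bounded and $\Delta\ge1$ an integer, of total bit length $\ell$. In time $f(m)\,\ell^{2^{O(m\log\log m)}}$ we can build a list $\Phi(A)$ of certificates for A with this property. Whenever $\beta$ has slack at most $\Delta$ and $P(A,\beta)$ has no integer point, some certificate in the list holds at $\beta$.*

We use recursion on n. The list always includes the trivial certificate, and for $n=0$ nothing more is needed. For $n\ge1$, we add one certificate for each way of making the following choices.

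1. Choose $\sigma\in\mathbb Q^m$ whose entries are powers of two between $1/2$ and $4\Delta$. Put $J_\sigma=\{u:Au\le\sigma\}$.
2. Compute a set of at most $f(m)$ integer vectors. It must include all those along which $J_\sigma$ has width at most $2H$ times its lattice width.
3. From that set choose $d\ge1$ vectors that form the first d rows C of some unimodular matrix V. Compute one such V. Write $AV^{-1}=[A_1\ A_2]$, where $A_1$ has d columns. The matrix $A_2$ is bounded.
4. Choose $Z\subset\{0,\dots,H+1\}^d$ with $|Z|\le R^d$.
5. For each $z\in Z$ choose $\varphi_z\in\Phi(A_2)$. For every other $z\in\{0,\dots,H+1\}^d$, let $\varphi_z$ be the trivial certificate for $A_2$.

The new certificate says that there is a $t\in\mathbb Z^d$ for which
$$C\,P(A,\beta)\subset t+[0,H+1]^d$$
and $\varphi_z\big(\beta-A_1(t+z)\big)$ holds for every $z\in\{0,\dots,H+1\}^d$.

Fourier–Motzkin elimination turns the containment into a Boolean combination of $f(m)$ inequalities in $\beta$ and t. The recursion has depth less than m, so the whole condition has the required form.

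**The condition is a certificate.** Suppose it holds, and y is an integer point of $P(A,\beta)$. Then $Vy=(t+z,y')$ for some z in the box and some integer vector $y'$. This gives $A_2y'\le\beta-A_1(t+z)$, contrary to $\varphi_z$.

**Some certificate applies.** Let $P=P(A,\beta)$ be as in the statement. If P is empty, the trivial certificate holds. Otherwise take $y^*\in P$, and let J be obtained from P by adding $1/2$ to every right-hand side. Then J is a full-dimensional convex body. It still has no integer point, because A and $\beta$ are integral.

The slacks of $y^*$ in J lie between $1/2$ and $\Delta+1/2$. Round them up to powers of two to get $\sigma$. Then
$$\tfrac12J_\sigma\subset J-y^*\subset J_\sigma .$$
So the widths of J and $J_\sigma$ agree within a factor of 2. By Lemma 9(ii), the rows of the matrix C for J occur in the set of step 2.

The widths of P along those rows are at most H, so a suitable t exists. Let Z consist of the integer z with $t+z\in CP$. By Lemma 9(i), $|Z|\le R^d$.

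For $z\notin Z$, the slice $P(A_2,\beta-A_1(t+z))$ is empty. For $z\in Z$, it has no integer point and inherits the slack bound. Induction supplies $\varphi_z$.

**Step 2 is fast.** The polytope $J_\sigma$ has at most $2^m$ vertices. Define a Euclidean norm by
$$\|c\|^2=\sum\big(c\cdot(u-u')\big)^2,$$
where the sum runs over pairs of vertices $u,u'$. This norm lies between the width along c and $2^m$ times that width.

Compute an LLL-reduced basis of $\mathbb Z^n$ for this norm [17], with first vector $b_1$. Every vector we need has norm at most $2^{m+1}H\|b_1\|$. Every Gram–Schmidt vector of the basis has norm at least $2^{-m/2}\|b_1\|$. Enumerating the coordinates from last to first therefore produces at most $f(m)$ candidates.

**The list is short.** Building one certificate uses steps 1–4 at most $nR^n$ times. This follows by induction from
$$1+R^d(n-d)R^{n-d}\le nR^n .$$
Each use offers at most $f(m)\,\ell^m$ choices, since only the number of choices in step 1 depends on $\ell$. Hence
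$$|\Phi(A)|\le f(m)\,\ell^{\,m^2R^m}.$$

For given choices, steps 2 and 3 take time $f(m)$ times a fixed polynomial in the current bit length. After fewer than m nested steps, all lengths and costs are at most $f(m)\,\ell^{2^{O(m)}}$. Finally, $m^2R^m=2^{O(m\log\log m)}$. ∎

## 10 The algorithm

For a boundary b and a solution x, consider the polytope of real vectors $y\in\mathbb R^N$ with
$$y_1\ge1,\qquad y_2,\dots,y_N\ge0,\qquad w\cdot y\le b,\qquad v\cdot y\ge v\cdot x .$$
Its integer points are the solutions that contain an MVI and are at least as good as x.

This polytope is $P(A,\beta(b,x))$, where A is a bounded matrix with $m=N+2$ rows and $\beta$ is affine in $(b,x)$. For $b<w_1w_{\max}$, the slack is at most $\Delta=w_1w_{\max}v_{\max}$.

1. Identify the MVI and give it index 1.
2. Build the list $\Phi(A)$ of Lemma 10.
3. let *low* := 0 and *high* := $w_1w_{\max}$
4. while *high* − *low* > 1
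   - 4.1. let *mid* := ⌊(*low* + *high*)/2⌋
   - 4.2. for each $\varphi\in\Phi(A)$, test whether there are integers b and $x_1,\dots,x_N\ge0$ with *mid* $\le b<w_1w_{\max}$, $w\cdot x\le b$, and $\varphi(\beta(b,x))$
   - 4.3. if some test succeeds, let *low* := *mid*
   - 4.4. else let *high* := *mid*
5. return *low*

No optimal solution for b contains an MVI exactly when some feasible x leaves the polytope without integer points. By Lemmas 1 and 10, a test in step 4.2 succeeds if and only if $S\ge$ *mid*. So *low* $\le S<$ *high* holds throughout, and the output is S.

In disjunctive normal form, each test consists of $f(N)$ integer programs with $f(N)$ variables each. By Assumption 1, it costs $f(N)$ times a fixed polynomial in its length. There are $O(L)$ rounds, so the total time is $f(N)\,L^{2^{O(N\log\log N)}}$.

The Frobenius number follows from Lemma 1. This proves Theorem 2. ∎

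## 11 Examples

A full reduction produces very long numbers, so we illustrate its two main steps separately.

### 11.1 Case 1

Take the list 1, 3, 5, with $K=2$, $t=8$ and $M=16$. Lemma 5 chooses $c_1,c_2,c_3=3,2,4$ and produces:

| j | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $z_j$ | 0 | 1 | 3 | 5 | 17 |
| $r_j$ | 17 | 7 | 4 | 1 | 0 |

So $p=7$ and $q=17$. For $z=1,2,\dots$ the remainders $r(z)$ begin 7, 14, 4, 11, 1. The nonzero records are 1, 3 and 5, as required.

There are 18 numbers $8+16\xi$ below $17^2$. Two of them are clean: $56=3\cdot17+5$ and $88=5\cdot17+3$. Both express the solution $3+5=8$. The system of Lemma 6 is solvable for every $\xi<18$ except 3 and 5.

### 11.2 Case 2

Apply Lemma 8 to the equation $y_1+2y_2=2$, with $X=3$. The unknown $y_1$ takes the values 0 and 2, and misses 1.

Here $W=9$, $G=5$ and $T=90$. The coins are 9, 12, 49, 55 and 92.

Among the numbers 90 to 98, those with $u=B$ are 92, 95 and 98. The first is a coin and the last is $2\cdot49$. The number 95 stands for the missed value, and is the only one of the nine that is not representable.

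Since $104=92+12$, the Frobenius number is 95. With values equal to weights, the general stop point is 104.

## 12 Conclusions

### 12.1 Algorithm characteristics

One boundary, one thread, and an approximation of the general stop point to fixed relative accuracy each take time $f(N)L^{O(1)}$. For the exact general stop point, the degree of the polynomial in L is at most $2^{O(N\log\log N)}$. Under ETH it is at least $2^{\Omega(N)}$.

The factor $f(N)$ in Theorem 2 is enormous, so the theorem is a statement about the degree only. When $w_1$ is moderate, Landa's $O(Nw_1)$ algorithm remains the practical choice. Our hard instances have $w_1$ far too large for such a table.

### 12.2 Further improvements

A factor of $\log\log N$ separates the two bounds in the top exponent. It enters only through the number $R^d$ of slices in Lemma 9. If the total number of nontrivial slices could be held to $2^{O(N)}$, with their directions still listable as in Lemma 10, the degree would be $2^{\Theta(N)}$ under ETH. We have not proved this, and we have not tried to optimize the constant 9 in the lower bound.
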